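# Noisy Tensor Ring Completion in Polynomial Time Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy tensor completion estimates a tensor with $D=d^K$ entries from a small random sample of corrupted entries. For tensor ring (TR) rank $r$, the nuclear norm estimator of Qiu, Zhou, Zhao and Xie is guaranteed to succeed from about $Kr^2d^{\lceil K/2\rceil}\log D$ observations. Other polynomial-time guarantees for this problem also require about $\sqrt D$ observations or more. This paper shows that the square root is not a barrier at high order. For fixed $d$, $r$ and $\epsilon>0$, every bounded tensor of TR rank $r$ can be estimated from $D^{\epsilon}$ noisy entries in time polynomial in $D$. The exponent $1/2$ is already beaten in time $(rD)^C$ with $C$ an absolute constant. Both results follow from one non-asymptotic bound for a hierarchy of lifted nuclear norm programs. The squared error decays as $1/N$, the noise needs only finite variance, and no incoherence or conditioning is assumed. A statistical query lower bound matches the exponent of the running time.

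**Index Terms:** Tensor completion, tensor ring decomposition, sample complexity, nuclear norm, statistical queries.

## I. Introduction

High-order tensors arise from multiway data and from reshaping images or videos into many short modes [3]. The TR decomposition [2] suits such arrays. It describes $D=d^K$ entries by $P=Kdr^2$ parameters, so $P$ is logarithmic in $D$ when $d$ and $r$ are fixed. One would like to complete such a tensor from correspondingly few entries.

Existing efficient methods fall far short of this. Huang et al. [4] proved exact TR completion from about $r^2d^{\lceil K/2\rceil}$ noiseless entries under strong incoherence. Qiu et al. [1] treated entries bounded by $\delta$ and sub-exponential noise of level $\sigma$. Their main theorem states that the tensor ring nuclear norm (TRNN) estimator satisfies, with high probability,

$$
\frac{\|\hat T-T^*\|_F^2}{D}\lesssim\max\Big\{(\sigma^2\vee\delta^2)\frac{Kr^2d^{\lceil K/2\rceil}\log D}{N},\ \delta^2\sqrt{\frac{\log D}{N}}\Big\}.\tag{1}
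$$

Their algorithm takes time polynomial in $D$ per iteration, and "polynomial time" below always means polynomial in $D$ and $N$. Sum-of-squares, spectral and Riemannian methods for other formats also need about $\sqrt D$ entries or more [5]–[9].

Counting arguments show that nearly $P$ entries are statistically sufficient [10], [11], but they give no polynomial-time estimator. For noisy XOR and tensor principal component analysis, extra time is known to compensate for less data [12]–[15]. Those signals have rank one. Tensor rings are harder to treat because they do not form a closed set [16], so a bounded tensor may need arbitrarily large cores.

Our contributions are as follows.

1. We prove an error bound in which $d^{\lceil K/2\rceil}$ is replaced by a factor that can be reduced by spending more time (Theorem 1). For fixed $d$ and $r$, it gives sample complexity $D^\epsilon$ in polynomial time for every $\epsilon>0$.
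2. We construct the estimator through a lifting lemma that uses only the dimension of a space of tensor powers. It therefore applies to all cores, however ill-conditioned.
3. We show that the resulting running time has the best possible exponent in the statistical query model, up to an absolute constant (Theorem 2).

Section II fixes notation. Section III states the results and compares them with earlier work. Section IV gives the algorithm. The remaining proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

A tensor is a function on $\Omega=[d_1]\times\cdots\times[d_K]$, where $K\ge3$, $d_k\ge2$ and $D=|\Omega|$. On any finite set, $\mathbb E_x$ is the uniform average, $\langle f,g\rangle=\mathbb E_xf(x)g(x)$ and $\|f\|_2^2=\langle f,f\rangle$. Thus $\|T\|_2^2=\|T\|_F^2/D$.

We write $|v|$ for the Euclidean norm of a vector, and $\|M\|$ and $\|M\|_*$ for the spectral and nuclear norms of a matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. Running time counts exact arithmetic operations, with eigendecomposition charged cubic cost.

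### B. Tensor Preliminaries

**Definition 1 (TR rank [2]).** A tensor has TR rank at most $r$ if
$$T(i_1,\dots,i_K)=\operatorname{tr}\big(G_1(i_1)\cdots G_K(i_K)\big)$$
for some matrices $G_k(i)\in\mathbb R^{r\times r}$. Unequal ranks are covered by zero padding. We put $p_k=d_kr^2$ and $P=\sum_kp_k$.

**Definition 2 (Arcs and fiber spaces).** Cut $[K]$ into nonempty intervals $I_1,\dots,I_m$, called arcs. Write $x=(x_1,\dots,x_m)$ accordingly, and let $D_a=\prod_{k\in I_a}d_k$. The fiber space $\mathcal F_a(T)$ is the span of the functions $x_a\mapsto T(x)$ obtained by fixing the other arcs. We call $T$ *reduced* if $\dim\mathcal F_a(T)\le r^2$ for every $a$.

Let $\mathcal R_a$ be the set of tensors of TR rank at most $r$ on the modes in $I_a$.

**Lemma 1.** *If $T$ has TR rank at most $r$, then $T$ is reduced and $\mathcal F_a(T)\subseteq\mathcal R_a$.*

*Proof.* Every fiber has the form $\operatorname{tr}\big((\prod_{k\in I_a}G_k(i_k))V\big)$ with $V\in\mathbb R^{r\times r}$. These functions form a linear space of dimension at most $r^2$. Each lies in $\mathcal R_a$, since $V$ can be absorbed into the last core. ∎

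For any tensor $Z$, let $\operatorname{Red}(Z)$ be its truncated higher-order SVD, which projects each arc onto its $r^2$ leading singular directions. It is reduced, and by the standard truncation bound [24],

$$\|Z-\operatorname{Red}(Z)\|_2\le\sqrt m\,\|Z-T\|_2\quad\text{for every reduced }T.\tag{2}$$

## III. Noisy Tensor Ring Completion by Lifting

We observe independent pairs $(X_n,y_n)$, $n\in[N]$, where $X_n$ is uniform on $\Omega$ and $y_n=T^*(X_n)+\sigma\xi_n$. We make two assumptions.

**A1.** $T^*$ has TR rank at most $r$, and $\|T^*\|_\infty\le\delta$.

**A2.** $\mathbb E[\xi_n\mid X_n]=0$ and $\mathbb E[\xi_n^2\mid X_n]\le1$.

A1 is the assumption of [1], and A2 is weaker than the noise assumption there. Put $\nu^2=\sigma^2+\delta^2$. The estimator is given $r$ and $\nu$, or upper bounds on them.

### A. The Problem Formulation

TRNN places the tensor in a matrix by unfolding. We use larger matrices, built from the following lemma.

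**Lemma 2 (Lifting).** *Let $\mathcal U$ be a set of real functions on a finite set, not all zero, and let $\ell\ge1$. Put $\mathcal L_0=\mathbb R$, $\mathcal L_j=\operatorname{span}\{u^{\otimes j}:u\in\mathcal U\}$ and $h=\dim\mathcal L_\ell$. There are linear maps*
$$A(x):\bigoplus_{j=1}^{\ell}\mathcal L_j\to\bigoplus_{j=0}^{\ell-1}\mathcal L_j$$
*with the following properties.*

1. *$\mathbb E_xA(x)A(x)^\top=h^{1/\ell}I$.*
2. *For every $u\in\mathcal U$ with $\|u\|_2=1$, there are unit vectors $\psi,\phi$ such that $A(x)\psi=u(x)\phi$ for all $x$.*

For a polynomially parametrized set, $h$ grows only polynomially in $\ell$. The variance $h^{1/\ell}$ therefore tends to one.

Choose $m\le3$ arcs and an integer level $\ell_a\ge1$ for each. Define

$$
H_a=\begin{cases}D_a,&\ell_a=1,\\[2pt]
\dbinom{r^2+\ell_a}{\ell_a}\displaystyle\prod_{k\in I_a}\binom{p_k+\ell_a-1}{\ell_a},&\ell_a\ge2,\end{cases}
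$$

$$
\kappa_a=H_a^{1/\ell_a},\qquad\kappa=\max\Big\{\kappa_1,\prod_{a=2}^m\kappa_a\Big\},\qquad Q=2\prod_{a=1}^m\ell_aH_a,\qquad B=4r^{m-1}\sqrt\kappa .
$$

**Lemma 3.** *Given a reduced tensor $T$, one can compute in time $(rDQ)^C$ symmetric matrices $M(x)$, $x\in\Omega$, of size at most $Q$, with the following properties. Write $S_W(x)=\operatorname{tr}(WM(x))$.*

1. *$\mathbb E_xM(x)^2\preceq I$.*
2. *For every $T^*$ of TR rank at most $r$, there is a symmetric $W$ with $T^*=T+S_W$ and $\|W\|_*\le B\|T^*-T\|_2$.*

Lemmas 2 and 3 are proved in Appendices A and B. Given an estimate $\hat M$ of $M^*=\mathbb E_xT^*(x)M(x)$ and a radius $b$, we improve a current guess $T$ by solving the convex program

$$\min_{W=W^\top}\ \|T+S_W\|_2^2-2\operatorname{tr}(W\hat M)\quad\text{s.t.}\quad\|W\|_*\le b.\tag{3}$$

Algorithm 1 in Section IV repeats this step with shrinking radii.

### B. Non-asymptotic Upper Bound

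**Theorem 1.** *Assume A1 and A2, and fix any $m\le3$ arcs and any levels. For all $N\ge1$ and $t>0$, Algorithm 1 runs in time $N(rDQ)^C$. With probability at least $1-e^{-t}$, its output satisfies*

$$\frac{\|\hat T-T^*\|_F^2}{D}\le C(\sigma^2+\delta^2)\,\frac{r^{2(m-1)}\,\kappa\,(\log Q+t)}{N}.\tag{4}$$

**Corollary 1.** *Let $d_k=d$ for all $k$, so that $P=Kdr^2$. For each row below, a choice of arcs and levels gives $\|\hat T-T^*\|_F^2/D\le C\nu^2\Phi/N$ with probability at least $1-1/D$.*

| | Sample complexity $\Phi$ | Time |
|---|---|---|
| (a) | $r^2d^{\lceil K/2\rceil}\log D$ | $N(rD)^C$ |
| (b) | $r^4d\,D^{\frac12-\frac1{8dr^2}}\log D$ | $N(rD)^C$ |
| (c) any integer $s\ge2$ | $sr^4(e+ed/s)^{\lceil K/2\rceil}\log D$ | $ND^{Csr^2}$ |
| (d) any $0<\eta\le\frac12$ | $e^{\eta K}P\log(1/\eta)$ | $N\eta^{-CP}$ |

The proofs are in Appendices C and D.

Row (a) is ordinary matrix completion of one unfolding. It shows that the hierarchy starts at the rate (1), without the factor $K$ or the second term. Row (b) lowers the exponent of $D$ while the exponent of the running time stays absolute. Row (c) is useful when $d$ is large.

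For $0<\epsilon\le1$, row (d) with $\eta=\epsilon/2$ gives

$$\frac{\|\hat T-T^*\|_F^2}{D}\le C\nu^2\,\frac{Kdr^2\log(2/\epsilon)\,D^{\epsilon}}{N}\qquad\text{in time }ND^{Cdr^2\log(2/\epsilon)}.\tag{5}$$

For fixed $d$ and $r$, this replaces $\sqrt D$ in (1) by an arbitrarily small power of $D$, in polynomial time.

**Remark 1.** Taking $\eta=1/K$ gives error $C\nu^2P\log K/N$ in time $NK^{CP}$. Hence the minimax lower bound in [1, Theorem 2], of order $(\sigma^2\wedge\delta^2)Kr^2d^{\lceil K/2\rceil}/N$, cannot hold over the class A1. To see this, take $\sigma=\delta$, fix $K$ and $r$, and let $d$ grow. The packing used there constrains a single unfolding and need not have small TR rank.

### C. Statistical Query Lower Bound

We next ask whether the time in row (d) is needed. Consider observations $y\in\{\pm\delta\}$ with conditional mean $T^*(x)$, which satisfy A2 with $\sigma=\delta$.

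A statistical query algorithm [26] adaptively chooses functions $q(x,y)$ with $\mathbb E_x\max_yq(x,y)^2\le1$. For each it receives $\mathbb Eq(x,y)$ up to an adversarial error $\tau$. An average of $N$ observations corresponds to $\tau\approx N^{-1/2}$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $d_k=d$, $2\le r\le2d$ and $e^{-cK}\le\tau\le1/16$, and put $\Lambda=K/\log(1/\tau)$. The least number of queries that guarantees $\|\hat T-T^*\|_2\le\delta/2$ with probability $2/3$, for every $T^*$ satisfying A1, lies between $\Lambda^{cP}$ and $\Lambda^{CP}$.*

The proof is in Appendix E. With $\tau=e^{-\eta K/2}$ the query complexity is $\eta^{-\Theta(P)}$, as in row (d). In particular, for fixed $d$ and $r$, tolerance $D^{-o(1)}$ requires superpolynomially many queries. Algorithm 1 uses individual observations, so Theorem 2 is evidence of optimality rather than a lower bound for all algorithms.

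### D. Comparisons with Previous Work

1. *Efficient completion.* To our knowledge, rows (b) and (d) are the first polynomial-time guarantees below $\sqrt D$ for all bounded tensor rings under noisy uniform sampling. They also cover tensor trains, for which [8] requires incoherence, conditioning and at least $\sqrt D$ entries.
2. *Fixed order.* The gain in the exponent concerns growing $K$. It does not conflict with the hardness conjectured in [5] for fixed $K$ and $d\to\infty$. In that regime, for odd $K$, the methods of [6], [7] save a factor $\sqrt d$ over row (a) under their additional assumptions.
3. *Statistical bounds.* The endpoint $P\log K$ agrees with the pseudo-dimension bound of [10]. Our contribution is the computable trade-off leading to it.
4. *Kikuchi hierarchies.* For $r=1$ and even $K$, row (c) has the form known for noisy XOR [12], [14], [15]. The use of symmetric powers follows Hastings [13], and the normalization in Appendix B adapts the degree reweighting of [19].
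5. *Other ingredients.* Barvinok [17] used dimensions of tensor powers to approximate convex bodies by small polytopes, and the upper bound in Theorem 2 uses his idea. Symmetric-power lifts of varieties also appear in [18]. Lemma 2 replaces the search for good vertices by linear algebra, with a normalization in the form of the Petz map [27]. The objective (3) follows [21], and eigenvalue truncation follows [20].

## IV. Optimization Algorithm

### A. The Algorithm

For a symmetric matrix, let $\operatorname{clip}_\omega$ project each eigenvalue onto $[-\omega,\omega]$.

**Algorithm 1.** Set $L=\log(2Q)+t$ and $T=0$. For $j=\lfloor\log_2N\rfloor,\dots,2,1$, do the following.

1. Compute the matrices $M(x)$ of Lemma 3 for the current $T$.
2. Take $n_j=\lfloor2^{-j}N\rfloor$ unused observations. Let $\hat M$ be the average of $\operatorname{clip}_\omega(y_nM(X_n))$ over them, where $\omega=\nu\sqrt{n_j/(L+j)}$.
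3. Put $\lambda_j=5\cdot2^j\nu\sqrt{L/N}$ and $e_j=180B\lambda_j$. Solve (3) with $b=Be_j$ to additive accuracy $b\lambda_j$, obtaining a feasible $\hat W$.
4. Replace $T$ by $\operatorname{Red}(T+S_{\hat W})$.

Return $\hat T=T$.

The lift is rebuilt around each iterate, so the algorithm never has to project onto the set of tensor rings.

### B. Convergence and Computational Complexity

We solve (3) by the Frank–Wolfe method. For a convex quadratic with quadratic part $q$ on a compact convex set, its error after $k$ steps is at most $4\sup q(W-W')/(k+2)$, the supremum being over feasible pairs [23, Theorem 1].

For a unit vector $v$ we have $\mathbb E_x(v^\top M(x)v)^2\le1$. Hence $\|S_W\|_2\le\|W\|_*$, and the error is at most $16b^2/k$. Therefore $\lceil16b/\lambda_j\rceil=\lceil2880B^2\rceil$ steps suffice. Each step needs one gradient and one extreme eigenvector. Since $B^2\le16r^4Q$, the total time is $N(rDQ)^C$.

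## V. Conclusions

At high order, with fixed mode size and rank, every bounded tensor ring can be completed in polynomial time from any fixed positive power of its size. The result is theoretical: the constants are large, and we make no claim of practical speed. It remains open whether methods outside the statistical query model can reach $D^{o(1)}$ observations in polynomial time.

## Appendix A. Proof of Lemma 2

View $\mathcal L_j$ as a space of functions of $j$ variables with the averaged inner product. Define $C_j(x)f=f(x,\cdot)$. Then

$$C_j(x)u^{\otimes j}=u(x)u^{\otimes(j-1)},\qquad\mathbb E_xC_j(x)^\top C_j(x)=I.$$

In particular, $C_j(x)$ maps $\mathcal L_j$ into $\mathcal L_{j-1}$. Define operators $R_j$ on $\mathcal L_j$ by

$$R_\ell=I/h,\qquad R_{j-1}=\mathbb E_xC_j(x)R_jC_j(x)^\top.$$

The recursion preserves the trace, so $R_0=1$.

Every $R_j$ is positive definite. Indeed, suppose $R_j\succ0$ and $\langle g,R_{j-1}g\rangle=0$. Then $C_j(x)^\top g=0$ for all $x$, so $u(x)\langle g,u^{\otimes(j-1)}\rangle=0$ for all $x$ and all $u\in\mathcal U$. This forces $g=0$.

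Let $\beta=h^{1/(2\ell)}$, and let $A(x)$ map the summand $\mathcal L_j$ to the summand $\mathcal L_{j-1}$ by

$$\beta\,R_{j-1}^{-1/2}C_j(x)R_j^{1/2}.$$

The definition of $R_{j-1}$ gives property 1.

For a unit $u\in\mathcal U$, put $v_j=\beta^{-j}R_j^{-1/2}u^{\otimes j}$. Then $A(x)v_j=u(x)v_{j-1}$. Moreover $|v_0|=1$ and $|v_\ell|=\beta^{-\ell}\sqrt h=1$. The vectors $(v_1,\dots,v_\ell)$ and $(v_0,\dots,v_{\ell-1})$ therefore have equal norms. Normalizing them gives $\psi$ and $\phi$. ∎

## Appendix B. Proof of Lemma 3

*Step 1: lifting each arc.* If $\ell_a=1$, let $\mathcal U_a$ consist of all functions of $x_a$. Lemma 2 then gives $A_a(x_a)=\sqrt{D_a}\,\mathbf e_{x_a}^\top$, with $\mathbf e_{x_a}$ a standard basis vector.

If $\ell_a\ge2$, let $\mathcal U_a=\mathcal R_a+\mathcal F_a(T)$. Its elements are

$$u_\theta=\operatorname{tr}\prod_{k\in I_a}G_k(i_k)+\sum_iw_if_i,$$

where the at most $r^2$ functions $f_i$ form a basis of $\mathcal F_a(T)$ and $\theta=(G,w)$. Expand $u_\theta^{\otimes j}=\sum_\alpha\theta^\alpha c_{j,\alpha}$. The coefficients $c_{j,\alpha}$ span $\mathcal L_j$. Each monomial has some degree $i\le j$ in $w$ and degree exactly $j-i$ in every core. For $j\le\ell_a$ there are at most $H_a$ such monomials, so $\dim\mathcal L_j\le H_a$.

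In both cases, Lemma 2 gives matrices $A_a(x_a)$ with at most $\ell_aH_a$ rows and columns, and $\mathbb EA_aA_a^\top\preceq\kappa_aI$.

These matrices can be computed without forming the tensor powers. The Gram matrix of the $c_{j,\alpha}$ is the coefficient array of $\langle u_\theta,u_{\theta'}\rangle^j$, obtained by repeatedly multiplying polynomials with at most $H_a^2$ terms. Also,

$$C_j(x)c_{j,\alpha}=\sum_{\alpha'+\alpha''=\alpha}c_{1,\alpha'}(x)\,c_{j-1,\alpha''}.$$

Gram–Schmidt thus yields the $C_j(x)$ in orthonormal bases, and then the $A_a(x)$, in time $(rDQ)^C$.

*Step 2: representing products.* Put

$$F(x)=A_1(x_1)^\top\otimes A_2(x_2)\otimes\cdots\otimes A_m(x_m),\qquad\bar F(x)=\begin{pmatrix}0&F(x)\\F(x)^\top&0\end{pmatrix},$$

$$\Gamma=I+\kappa^{-1}\mathbb E_x\bar F(x)^2,\qquad M(x)=\kappa^{-1/2}\,\Gamma^{-1/2}\bar F(x)\Gamma^{-1/2}.$$

Since $\Gamma^{-1}\preceq I$, we have $\mathbb E_xM(x)^2\preceq\Gamma^{-1/2}(\Gamma-I)\Gamma^{-1/2}\preceq I$. This is property 1.

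Take unit functions $u_a\in\mathcal U_a$, with vectors $\psi_a,\phi_a$ from Lemma 2. Set

$$\psi=\phi_1\otimes\psi_2\otimes\cdots\otimes\psi_m,\qquad\phi=\psi_1\otimes\phi_2\otimes\cdots\otimes\phi_m.$$

The $x_a$ are independent under the uniform distribution, so

$$\phi^\top F(x)\psi=\prod_au_a(x_a),\qquad\mathbb E_x|F(x)\psi|^2\le\kappa_1,\qquad\mathbb E_x|F(x)^\top\phi|^2\le\prod_{a\ge2}\kappa_a.$$

The unit vector $z=(\phi,\psi)/\sqrt2$ therefore satisfies $z^\top\bar F(x)z=\prod_au_a(x_a)$ and $z^\top\Gamma z\le2$. Consequently $W=\sqrt\kappa\,\Gamma^{1/2}zz^\top\Gamma^{1/2}$ has

$$S_W=u_1\otimes\cdots\otimes u_m,\qquad\|W\|_*\le2\sqrt\kappa.\tag{6}$$

*Step 3: representing the residual.* Let $S=T^*-T$. By Lemma 1,

$$\mathcal F_a(S)\subseteq\mathcal F_a(T^*)+\mathcal F_a(T)\subseteq\mathcal U_a,\qquad\dim\mathcal F_a(S)\le2r^2.$$

Expand $S$ in orthonormal bases of its first $m-1$ fiber spaces. This writes $S$ as a sum of at most $(2r^2)^{m-1}$ mutually orthogonal products, whose factors lie in the spaces $\mathcal F_a(S)$. By Cauchy–Schwarz, their norms sum to at most $(2r^2)^{(m-1)/2}\|S\|_2\le2r^{m-1}\|S\|_2$. Applying (6) to each product proves property 2. ∎

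## Appendix C. Proof of Theorem 1

We first bound the error of $\hat M$.

**Lemma 4.** *In round $j$, conditionally on the earlier rounds, $\|\hat M-M^*\|\le\lambda_j$ with probability at least $1-e^{-t-j}$.*

*Proof.* Write $n=n_j$ and $L'=L+j$. After conditioning, the map $x\mapsto M(x)$ is fixed. The matrices $Y_i=y_iM(X_i)$ are independent with mean $M^*$. Since $\mathbb E[y_i^2\mid X_i]\le\nu^2$, we have $\mathbb EY_i^2\preceq\nu^2I$.

The scalar inequality $|z-\operatorname{clip}_\omega z|\le z^2/(4\omega)$ gives

$$\|\mathbb E\hat M-M^*\|\le\frac{\nu^2}{4\omega}.$$

The matrix Bernstein inequality [22] states the following. A sum of independent centered symmetric matrices of size at most $Q$, with norms at most $U$ and total variance of norm at most $v$, has norm at most $\sqrt{2vL'}+2UL'/3$ except with probability $2Qe^{-L'}$.

Apply it to the centered clipped matrices, with $U=2\omega$ and $v=n\nu^2$. Except with probability $e^{-t-j}$,

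$$\|\hat M-M^*\|\le\Big(\sqrt2+\frac43+\frac14\Big)\nu\sqrt{L'/n}\le3\nu\sqrt{L'/n}.$$

Finally, $n\ge2^{-j-1}N$, and $L'\le2^jL$ because $L\ge1$. The right side is thus at most $\lambda_j$. ∎

Since $\sum_jn_j\le N$, the batches exist. The events of Lemma 4 all hold with probability at least $1-e^{-t}$, and we work on their intersection.

We show by induction that, before round $j$, the tensor $T$ is reduced and $\|T-T^*\|_2\le e_j$. In the first round, $T=0$ and $2^j\ge N/2$, so $e_j\ge\nu\ge\|T^*\|_2$.

Suppose the claim holds before round $j$. By Lemma 3, some feasible $W^*$ in (3) has $T+S_{W^*}=T^*$. Since $\operatorname{tr}(WM^*)=\langle S_W,T^*\rangle$, the objective equals

$$\|T+S_W-T^*\|_2^2-2\operatorname{tr}\big(W(\hat M-M^*)\big)$$

up to an additive constant. Comparing $\hat W$ with $W^*$ shows that $Z=T+S_{\hat W}$ satisfies

$$\|Z-T^*\|_2^2\le2\|\hat W-W^*\|_*\lambda_j+b\lambda_j\le5Be_j\lambda_j=\frac{e_j^2}{36}.$$

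By (2) and Lemma 1,

$$\|\operatorname{Red}(Z)-T^*\|_2\le(1+\sqrt3)\frac{e_j}{6}\le\frac{e_j}{2}=e_{j-1}.$$

This completes the induction. The final error is at most $e_0=900B\nu\sqrt{L/N}$, which is (4). The running time was bounded in Section IV-B. ∎

## Appendix D. Proof of Corollary 1

Take $t=\log D$ and write $p=dr^2$. We use $\binom nk\le(en/k)^k$.

Consider an arc with $g\ge1$ modes. Given $0<\eta\le1/2$, assign it the level $\ell=up$, where $u=\lceil16/\eta^2\rceil$. Then

$$H_a\le\binom{p+\ell}{p}^{g+1}\le\big(e(1+u)\big)^{2gp}.$$

Since $\log(e(1+u))\le2\sqrt u$, this gives

$$\kappa_a\le e^{\eta g},\qquad\log(\ell H_a)\le Cgp\log(1/\eta).\tag{7}$$

(a) Use two arcs, of lengths $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, at level one. Then $\kappa=d^{\lceil K/2\rceil}$ and $Q=2D$.

(b) Put $g=\lfloor K/(2p)\rfloor$. If $g=0$, then $D^{-1/(8p)}\ge d^{-1/4}$ and the claim follows from (a). Otherwise use three arcs. The first two have lengths $\lceil(K-g)/2\rceil$ and $\lfloor(K-g)/2\rfloor$ and level one. The third has length $g$ and the level in (7) with $\eta=1/8$. Then $\kappa_3\le d^{g/4}$, and

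$$\kappa\le d^{(K+1)/2-g/4}\le d\,D^{1/2-1/(8p)},\qquad\log Q\le\log(2D)+CK\le C\log D.$$

(c) Use the arcs of (a), both at level $\ell=sr^2$. We have $\binom{r^2+\ell}{\ell}\le4^\ell$ and $\binom{p+\ell-1}{\ell}\le(e+ed/s)^\ell$. Hence $\kappa\le4(e+ed/s)^{\lceil K/2\rceil}$ and $\log Q\le Csr^2\log D$.

(d) Use one arc and apply (7) with $g=K$, noting that $\log(rD)\le CP$.

In each case Theorem 1 gives the stated row. ∎

## Appendix E. Proof of Theorem 2

*A hard family.* Put $\rho=\lfloor r/2\rfloor\le d$, $n=d\rho^2\ge dr^2/9$ and $g=\lfloor K/3\rfloor\ge K/5$. Group the first $3g$ modes into consecutive triples. For the $j$th triple $(i,i',i'')$, let

$$z_j=(i\bmod\rho,\ i',\ i''\bmod\rho).$$

The $z_j$ are independent. Each takes $n$ values, with probabilities $\mu(z)\ge1/(4n)$. Choose independent uniform phases $\theta_j(z)$ and define

$$f_\theta(x)=\exp\Big(\mathrm i\sum_{j=1}^g\theta_j(z_j)\Big),\qquad T_\theta=\delta\operatorname{Re}f_\theta.$$

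For each $k$, the unfolding of $f_\theta$ that separates the first $k$ modes from the rest has rank at most $\rho$. Those of $T_\theta$ therefore have rank at most $r$. By [25, Theorem 2.1], $T_\theta$ is a tensor train with ranks at most $r$, so it satisfies A1.

*Correlation with a fixed function.* Let $\zeta=\sum_z\mu(z)w_z$, where the $w_z$ are independent and uniform on the unit circle. Pairing the values of $z$ gives

$$1-|\zeta|^2=\sum_z\mu(z)|w_z-\zeta|^2\ge\frac1{8n}\sum_{l\le n/2}|w_{2l}-w_{2l-1}|^2.$$

Since $|e^{\mathrm i\varphi}-1|\ge2|\varphi|/\pi$ on $[-\pi,\pi]$, we have $\mathbb Ee^{-a|w_2-w_1|^2}\le\sqrt{\pi/(16a)}$. For an integer $k\ge2n$, using $\lfloor n/2\rfloor\ge n/3$, it follows that

$$\mathbb E|\zeta|^{2k}\le\mathbb Ee^{-k(1-|\zeta|^2)}\le(2n/k)^{n/6}.$$

For independent $\theta,\theta'$, the Hermitian inner product of $f_\theta$ and $f_{\theta'}$ is a product of $g$ independent copies of $\zeta$. For any real $v$ with $\|v\|_2\le1$, Cauchy–Schwarz thus gives

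$$\mathbb E_\theta|\langle v,f_\theta\rangle|^{2k}\le\big\|\mathbb E_\theta f_\theta^{\otimes k}\otimes\bar f_\theta^{\otimes k}\big\|_2=\big(\mathbb E|\zeta|^{2k}\big)^{g/2}\le(2n/k)^{Kn/60}.$$

Take $k=\lceil n\Lambda\rceil$. Since $\Lambda\ge1/c$, Markov's inequality gives, for small enough $c$,

$$\Pr_\theta\big(|\langle v,f_\theta\rangle|>\tau\big)\le e^{4Kn}(2/\Lambda)^{Kn/60}\le\Lambda^{-Kn/120}.\tag{8}$$

*Lower bound.* Every query has the form $q_0(x)+q_1(x)y/\delta$ with $\|q_1\|_2\le1$. Let the oracle answer $\mathbb E_xq_0$ whenever that is admissible, and the exact value otherwise.

Consider an algorithm that makes at most $J$ queries. Fix its random seed and run it with the answers $\mathbb E_xq_0$. The resulting queries and output $\hat T$ do not depend on $\theta$. Apply (8) to each $q_1$ and, if $\hat T\neq0$, to $\hat T/\|\hat T\|_2$. Apply it also to $v=1$ with $f_\theta^2$, which has the same law as $f_\theta$.

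Except with probability $(J+2)\Lambda^{-Kn/120}$, this run is the actual run on $T_\theta$, and

$$\|\hat T-T_\theta\|_2^2\ge\|T_\theta\|_2^2-\tau^2\delta^2\ge\delta^2\Big(\frac{1-\tau}2-\tau^2\Big)>\frac{\delta^2}4.$$

Success with probability $2/3$ therefore requires $J+2\ge\frac23\Lambda^{Kn/120}$. As $Kn\ge P/9$, this gives $J\ge\Lambda^{cP}$.

*Upper bound.* The difference of two tensors of TR rank at most $r$ has TR rank at most $2r$. Let $\mathcal S$ be the closure of the set of unit-norm tensors of TR rank at most $2r$. Apply the monomial count of Appendix B and (7), with rank $2r$, $g=K$ and $\eta=1/(2\Lambda)$. For the resulting level $\ell$, the dimension $h$ of $\operatorname{span}\{S^{\otimes\ell}:S\in\mathcal S\}$ satisfies $h\le\Lambda^{CP}$ and $h^{1/\ell}\le\tau^{-1/2}$.

Choose $S_1,\dots,S_h\in\mathcal S$ whose $\ell$th tensor powers span a parallelepiped of maximal volume. By Cramer's rule, each $S\in\mathcal S$ has $S^{\otimes\ell}=\sum_ia_iS_i^{\otimes\ell}$ with $|a_i|\le1$. Taking the inner product with $S^{\otimes\ell}$ gives

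$$\max_i|\langle S_i,S\rangle|\ge h^{-1/\ell}\ge\sqrt\tau.$$

Query the functions $S_i(x)y/\delta$, and output any tensor of TR rank at most $r$ that is consistent with the answers. Then $\sqrt\tau\,\|\hat T-T^*\|_2\le2\tau\delta$, so $\|\hat T-T^*\|_2\le\delta/2$. ∎
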